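# Sensitivity Analysis via the Proportion of Unmeasured Confounding, Without Restrictions on Who Is Confounded

Claude

*Autonomous unpublished manuscript*

**Abstract.** Causal conclusions from observational data rest on the untestable premise that the recorded covariates remove all confounding. Bonvini and Kennedy (2022) let this premise fail for a proportion of the units. They bounded the average treatment effect assuming that membership in the confounded group is conditionally independent of the outcome, and left the unrestricted problem open. We derive the unrestricted sharp bounds for every bounded outcome and every covariate distribution. If at least one covariate is continuous, each bound is the value of a scalar convex program, with an explicit objective when the outcome takes finitely many values. The proportion of confounding needed to explain away an effect is then at most half of that in the original model. With discrete covariates, the same formula is conservative by at most the probability of the largest stratum, while exact evaluation is NP-hard. Finally, under a margin condition, we give efficient estimators of the bounds that converge weakly as functions of the sensitivity parameter.

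## 1 Introduction

Randomization makes treated and control units comparable by design. Without it, comparability has to be assumed, usually within levels of measured covariates, and the data cannot confirm the assumption. A sensitivity analysis asks how badly it must fail before a conclusion changes.

Most such analyses limit the strength of confounding for every unit. Another option, going back to Rosenbaum (1987, Section 4), is to limit how many units are confounded. Bonvini and Kennedy (2022), henceforth BK, formalize this with a latent indicator $S$. The treatment $A$ is unconfounded given covariates $X$ when $S=1$, and $P(S=0)=\epsilon$. Their Theorem 1 gives sharp bounds on the average treatment effect (ATE) on an outcome $Y$ in the "$X$-mixture model," which also requires $S\perp (A,Y)\mid X$. Their "$XA$-mixture model" requires $S\perp Y\mid A,X$. They describe the unrestricted case as computationally intractable and list it as their first open problem.

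The closest later work is Duarte (2026), who expresses sensitivity analyses in discrete causal models as polynomial programs. His Theorem 5 removes the restriction on $S$ for a binary outcome, with closed-form bounds in terms of the two-by-two table of $(A,Y)$. That framework handles continuous variables through discretization or modeling. Ma et al. (2026) study adaptive confidence intervals in a covariate-free version of the mixture model, and Rubinstein et al. (2024) use a related mixture for missing outcomes.

In this paper, we remove the restriction from BK's Theorem 1 for arbitrary covariates and bounded outcomes, keeping both of their sensitivity parameters (Theorem 1). We show that the computational difficulty is real for discrete covariates (Proposition 1), and that with a continuous covariate the restriction inflates a study's robustness by a factor of at least two (Corollary 2). We also prove unrestricted counterparts of their inferential results (Theorems 2 and 3).

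Several of our tools are established. The trimming inequality is that of Horowitz and Manski (1995) and Lee (2009). That averaging closes or shrinks a duality gap is the principle behind Aumann and Perles (1965) and Aubin and Ekeland (1976). Debiased estimation of averaged optima under margin conditions appears in Luedtke and van der Laan (2016), Levis et al. (2023), Semenova (2023) and Ben-Michael (2025). Kallus (2023) combines it with the tail-mean duality of Rockafellar and Uryasev (2000). Our problem has two additional difficulties: the inner optimization is nonconvex, and its solution may destroy overlap among the unconfounded units. Lemmas 2–4 overcome them for discrete, continuous and mixed outcomes at once.

### 1.1 Motivation

Suppose physicians usually choose a treatment from the chart, but rely on an unrecorded impression when a patient looks especially frail. Only the frail patients are confounded. They are also more likely to die than patients with the same chart and treatment, so both of BK's models fail.

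Such patients create bias in two ways. First, their own counterfactual outcomes are unknown. Second, their observed outcomes distort the regression used to impute everyone else's counterfactuals. Conditional independence of $S$ and $Y$ excludes the second effect, which can be the larger one when a small treatment arm stands in for a large one.

## 2 The Sensitivity Model

We observe $n$ iid copies of $O=(X,A,Y)\sim P$, with $X\in\mathbb R^p$ and $A\in\{0,1\}$. After rescaling, the potential outcomes $Y^0,Y^1$ lie in a closed set $\mathcal Y\subseteq[0,1]$ containing $0$ and $1$. The target is $\psi=E(Y^1-Y^0)$. Write
$$\pi_a(x)=P(A=a\mid X=x),\quad \mu_a(x)=E(Y\mid A=a,X=x),\quad \psi^*=E\{\mu_1(X)-\mu_0(X)\}.$$
We often suppress the argument $x$. The following are assumed throughout.

**Assumption 1 (Consistency).** $Y=Y^A$.

**Assumption 2 (Positivity).** For some $t>0$, $\min_a\pi_a(X)\ge t$ almost surely.

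For $\epsilon,\delta\in[0,1]$, the *unrestricted model* consists of all laws of $(X,A,Y^0,Y^1,S)$ that induce $P$ and satisfy, for $a=0,1$,
$$
\begin{gathered}
P(S=0)=\epsilon,\qquad A\perp Y^a\mid X,S=1,\\
(1-\delta)\mu_a\le E(Y^a\mid A=1-a,X,S=0)\le\delta+(1-\delta)\mu_a .
\end{gathered}\tag{1}
$$
The second line is BK's limit on the severity of confounding, and it is vacuous when $\delta=1$. The model is invariant under $Y\mapsto1-Y$, which changes the sign of $\psi$. It therefore suffices to study upper bounds.

Put $Z^0=Y^0$, $Z^1=1-Y^1$ and $Z=Z^A$, so that $\psi=1-E(Z^0+Z^1)$. Let $F_a$ be the distribution function of $Z$ given $A=a,X=x$. Its mean is $\zeta_0=\mu_0$ or $\zeta_1=1-\mu_1$. With $F_a^{-1}(v)=\inf\{z\in[0,1]:F_a(z)\ge v\}$, define the trimmed means
$$T_a(u)=\frac1u\int_0^uF_a^{-1}(v)\,dv\quad(0<u\le1),\qquad T_a(0)=0 .$$
For $r=(r_0,r_1)\in[0,1]^2$, interpreted as the unconfounded fractions of the two arms at $x$, let
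$$
\begin{aligned}
M(r;x)&=\sum_a\pi_a(1-r_a),\\
G(r;x)&=\sum_a\pi_{1-a}\big[r_{1-a}\{\zeta_a-T_a(r_a)\}+(1-r_{1-a})\delta\zeta_a\big].
\end{aligned}\tag{2}
$$
Here $M$ is the confounded mass at $x$, and the two terms in $G$ are the two sources of bias from Section 1.1. All proofs are in the appendices.

**Lemma 1.** *Let $r(\cdot)$ be Borel with $E\,M(r(X);X)=\epsilon$. Among laws satisfying (1) with $P(S=1\mid A=a,X)=r_a(X)$, the largest value of $\psi$ is $\psi^*+E\,G(r(X);X)$. Every value between $\psi^*$ and this one is attained.*

It remains to optimize over the function $r(\cdot)$. This is not a convex problem, because $G$ is not concave. Define
$$
\begin{gathered}
h_q(x)=\max_{r\in[0,1]^2}\{G(r;x)-qM(r;x)\},\qquad H(q)=\psi^*+E\,h_q(X),\\
\bar\psi_u(\epsilon)=\min_{\delta-1\le q\le1/t}\{q\epsilon+H(q)\},
\end{gathered}\tag{3}
$$
and let $p_{\max}=\sup_xP(X=x)$. The function $H$ is convex and 1-Lipschitz.

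**Theorem 1 (Bounds in the unrestricted model).** *For all $\epsilon,\delta\in[0,1]$, the identified set for $\psi$ is a closed interval $[\psi_l(\epsilon),\psi_u(\epsilon)]$, where*
$$\psi_u(\epsilon)=\psi^*+\max\{E\,G(r(X);X):E\,M(r(X);X)=\epsilon\}\tag{4}$$
*and $-\psi_l(\epsilon)$ is the same quantity computed for $1-Y$. Moreover,*
$$\bar\psi_u(\epsilon)-p_{\max}\le\psi_u(\epsilon)\le\bar\psi_u(\epsilon).$$
*In particular, $\psi_u=\bar\psi_u$ if the law of $X$ is atomless, as it is whenever one covariate is continuous.*

The search over subsamples contemplated by BK is thus replaced by a two-dimensional maximization at each $x$ and one scalar minimization.

To see the connection with their result, let $g=\pi_0\zeta_1+\pi_1\zeta_0$. The $X$-mixture model forces $r_0=r_1$ and replaces $T_a$ by $\zeta_a$. Then $h_q=(\delta g-q)_+$, and (3) becomes the Rockafellar–Uryasev form of their bound.

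**Corollary 1 (Finitely many outcome values).** *If $|\mathcal Y|=\ell<\infty$, the maximum defining $h_q$ is attained at one of at most $(\ell+1)^2$ "corners," where each $r_a$ is zero or a value of $F_a$. For binary $Y$, $\delta=1$ and $q\ge0$,*
$$h_q=\max\{0,u_0,u_1,v_0,v_1,v\},\tag{5}$$
*where*
$$u_a=\zeta_a(\pi_{1-a}+\pi_a\zeta_{1-a}-q\pi_a),\qquad v_a=g-q\pi_a,\qquad v=g-q(\pi_0\zeta_0+\pi_1\zeta_1).$$

In this case each $q\mapsto h_q(x)$ is an upper envelope of finitely many lines. For $n$ covariate values, sorting the breakpoints gives the entire curve $\bar\psi_u$ in $O\{n\ell^2\log(n\ell)\}$ operations. The remaining gap for discrete covariates cannot be closed in polynomial time unless $\mathrm P=\mathrm{NP}$.

**Proposition 1.** *Let $\delta=1$, and let $A$ and $Y$ be fair coins, with $X,A,Y$ mutually independent. Given a finitely supported law of $X$ with rational probabilities, it is NP-hard to decide whether $\psi_u(1/8)\ge3/16$.*

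**Remark 1.** Like BK, we impose positivity only on the observed law. One may also require $\min_aP(A=a\mid X,S=1)\ge\kappa$ for some $\kappa\le t$. Theorem 1 then holds with the square replaced by
$$\{r\in[0,1]^2:\min_a\pi_ar_a\ge\kappa(\pi_0r_0+\pi_1r_1)\}.$$
Indeed, the proof uses only that the feasible set is compact, convex, measurable in $x$, and contains $(0,0)$ and $(1,1)$.

From now on we take $\delta=1$, as BK do for inference.

### 2.1 One-number Summary of Robustness

Let $\epsilon_0$ be the smallest $\epsilon$ for which the unrestricted identified set contains zero. Let $\epsilon_0^X$ and $\epsilon_0^{XA}$ be the corresponding values for BK's bounds.

**Corollary 2.** *If the law of $X$ is atomless, then*
$$t|\psi^*|\le\epsilon_0\le\tfrac12\,\epsilon_0^X,$$
*and both inequalities can hold with equality when $\psi^*\neq0$. If $Y$ is also binary, then $\epsilon_0\le|\psi^*|\le\epsilon_0^{XA}$.*

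Thus the factor of two applies to every such observed distribution.

## 3 Estimation & Inference

### 3.1 Proposed Estimators

We estimate $\bar\psi_u$, which is the sharp bound for atomless $X$ and a valid bound in general. The nuisance parameter is the conditional law $\eta_x$ of $(A,Z)$ given $X=x$.

For $q\ge0$, let $r_q(x)$ be a Borel maximizer in (3). Put $m_a=\pi_ar_{q,a}$ and $\theta_a=T_a(r_{q,a})$, and define
$$W_q=\theta_{1-A}+\frac{m_{1-A}}{m_A}(Z-\theta_A),\qquad \varphi_q(O;\eta)=1-Z-\min(W_q,q),\tag{6}$$
with $W_q=\infty$ if $m_A=0$. Appendix D shows that $E\varphi_q=H(q)$. It also shows that $|\min(W_q,q)|\le q$, although the weights $m_{1-A}/m_A$ need not be bounded.

Split the sample into a fixed number $B\ge2$ of equal folds. Let $K_i$ be the fold of unit $i$, and let $\hat\eta_{-k}$ be fitted without fold $k$. Fix $\bar q>1/t$ and $J=\lceil\log_2n\rceil$, and let $\mathcal Q_n$ consist of the multiples of $\bar q2^{-J}$ in $[0,\bar q]$. Our estimator is
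$$\hat H(q)=\frac1n\sum_{i=1}^n\varphi_q(O_i;\hat\eta_{-K_i}),\qquad\hat\psi_u(\epsilon)=\min_{q\in\mathcal Q_n}\{q\epsilon+\hat H(q)\}.\tag{7}$$
It is concave and nondecreasing by construction, so it needs no rearrangement. Let $\hat q_\epsilon$ attain the minimum, and let $\hat\sigma^2(\epsilon)$ be the sample variance of the terms in $\hat H(\hat q_\epsilon)$.

### 3.2 Weak Convergence

Write $\|r\|_x=\sum_a\pi_a|r_a|$. Define the loss from using $r$, and the size of the set of nearly optimal $r$, by
$$
\begin{aligned}
R_q(r;x)&=h_q(x)-G(r;x)+qM(r;x),\\
\omega_q(u;x)&=\sup\{\|r-r_q\|_x:\ R_q(r;x)\le u\|r-r_q\|_x\}\le1 .
\end{aligned}
$$

**Assumption 3 (Margin condition).** There are $\underline q\in(0,\bar q)$, $\alpha\in(0,1]$ and $C<\infty$ such that $E\,\omega_q(u;X)\le Cu^\alpha$ for all $u>0$ and $q\in\mathcal Q=[\underline q,\bar q]$.

In the $X$-mixture model, the analogue of $\omega_q$ is $\mathbf 1(|g-q|\le u)$, which gives BK's margin condition. The next result provides sufficient conditions in our model.

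**Proposition 2.** *Assumption 3 holds if, for some $c>0$ and uniformly over $q\in\mathcal Q$,*
$$R_q(r;x)\ge\|r-r_q\|_x\min\{c\|r-r_q\|_x,\gamma_q(x)\}\ \text{ for all } r,\qquad P\{\gamma_q(X)\le u\}\lesssim u^\alpha .$$
*For finite $\mathcal Y$, the first inequality always holds with $\gamma_q$ equal to the gap between the two best corners. For binary $Y$, Assumption 3 holds with $\alpha=1$ and any $\underline q$ if $(\pi_1,\mu_0,\mu_1)(X)$ has a bounded density with compact support in $(0,1)^3$.*

**Theorem 2.** *Let $\mathcal E\subseteq[0,1]$ be compact. Suppose Assumptions 1–3 and the following conditions hold.*

1. *For each $\epsilon\in\mathcal E$, every minimizer $q_\epsilon$ of $q\epsilon+H(q)$ over $[0,\bar q]$ exceeds $\underline q$. The minimizer is unique if $\epsilon>0$.*
2. *$\Delta_n^{1+\alpha}=o_P(n^{-1/2})$, where $\Delta_n=\max_k\|\log(d\hat\eta_{-k}/d\eta)\|_{L_\infty(P)}$.*

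*Then $\sqrt n(\hat\psi_u-\bar\psi_u)$ converges weakly in $\ell^\infty(\mathcal E)$ to a centered Gaussian process with covariance $\operatorname{cov}(\varphi_{q_\epsilon},\varphi_{q_{\epsilon'}})$. For each $\epsilon\in\mathcal E$,*
$$\hat\psi_u(\epsilon)-\bar\psi_u(\epsilon)=\frac1n\sum_{i=1}^n\{\varphi_{q_\epsilon}(O_i;\eta)-H(q_\epsilon)\}+o_P(n^{-1/2}).$$
*The summand is the nonparametric efficient influence function, and $\hat\sigma^2(\epsilon)\to\sigma^2(\epsilon)=\operatorname{var}(\varphi_{q_\epsilon})$ in probability.*

The first part of Condition 1 holds for small $\underline q$ whenever $\bar\psi_u(\max\mathcal E)$ is below the assumption-free bound $H(0)=1-EZ$. By convexity, uniqueness can fail at only countably many $\epsilon$.

For binary outcomes with cell probabilities bounded away from zero, $\Delta_n$ has the order of the uniform errors in $\hat\pi_a$ and $\hat\mu_a$. When $\alpha=1$, these errors need only be $o_P(n^{-1/4})$. For continuous outcomes, $\Delta_n$ is the relative error of a conditional density estimator. Unlike BK's Theorem 2, no rate is assumed for $\hat q_\epsilon$.

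### 3.3 Estimation of $\epsilon_0$

By symmetry, consider $\psi^*<0$. Let $\hat\epsilon_0$ be the smallest $\epsilon\in[0,1]$ with $\hat\psi_u(\epsilon)\ge0$, or $1$ if there is none.

**Theorem 3.** *Suppose the conditions of Theorem 2 hold, the law of $X$ is atomless, $\psi^*<0$, and $\epsilon_0$ is interior to $\mathcal E$. Then*
$$\sqrt n(\hat\epsilon_0-\epsilon_0)\rightsquigarrow N\{0,\sigma^2(\epsilon_0)/q_{\epsilon_0}^2\},$$
*and $\hat\sigma^2(\hat\epsilon_0)/\hat q_{\hat\epsilon_0}^2$ is consistent for the variance.*

## 4 Illustrations

### 4.1 An Exact Example

Let $A$ and $Y$ be fair coins, with $X,A,Y$ mutually independent. Formula (5) gives $h_q=\max\{0,3/8-q/4,1/2-q/2\}$. For atomless $X$, therefore,
$$\psi_u(\epsilon)=\min\{3\epsilon/2,\ 1/4+\epsilon/2,\ 1/2\},$$
whereas both of BK's models give $\epsilon/2$.

Without covariates, the constraint at $\epsilon=1/8$ is $r_0+r_1=7/4$. On that segment $G=(r_0/r_1+r_1/r_0)/4-3/8$, which is largest at $r=(1,3/4)$. The bounds compare as follows.

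| Model | Sharp upper bound at $\epsilon=1/8$ |
|---|---|
| $X$- or $XA$-mixture | $3/48$ |
| Unrestricted, no covariates | $7/48$ |
| Unrestricted, atomless $X$ | $9/48$ |

Averaging a covariate-free bound over strata at a common $\epsilon$ is thus invalid, even when the strata are identical. The confounded units can concentrate in some of them.

### 4.2 Right Heart Catheterization

In their analysis of right heart catheterization, which adjusts for continuous covariates, BK estimate $\epsilon_0^X=4.89\%$ and $\epsilon_0^{XA}=4.02\%$. If the first figure is taken as the population value, Corollary 2 gives $\epsilon_0\le2.45\%$. This uses only their reported estimate. We have not reanalyzed the data.

## 5 Discussion

The proportion of unmeasured confounding can be used as a sensitivity parameter without assumptions about which units are confounded. With a continuous covariate, the sharp bounds have a scalar dual form, and they can be estimated efficiently from averages of the truncated scores (6).

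Some questions remain. Our inferential results cover $\delta=1$ and need a margin condition, which excludes exact ties such as those in Section 4.1. For continuous outcomes, the estimator requires a conditional density estimate and a global maximization in two dimensions. It would be useful to know whether conditional distribution functions suffice, and whether the approach extends to time-varying treatments.

## References

- Aubin, J.-P. and Ekeland, I. (1976). Estimates of the duality gap in nonconvex optimization. *Math. Oper. Res.* 1.
- Aumann, R. J. and Perles, M. (1965). A variational problem arising in economics. *J. Math. Anal. Appl.* 11.
- Ben-Michael, E. (2025). Partial identification via conditional linear programs: estimation and policy learning. arXiv:2506.12215.
- Bonvini, M. and Kennedy, E. H. (2022). Sensitivity analysis via the proportion of unmeasured confounding. *JASA* 117, 1540–1550.
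- Brown, L. D. and Purves, R. (1973). Measurable selections of extrema. *Ann. Statist.* 1.
- Duarte, G. (2026). A general approach for assessing sensitivity to violations of causal assumptions. arXiv:2611.02239.
- Horowitz, J. L. and Manski, C. F. (1995). Identification and robustness with contaminated and corrupted data. *Econometrica* 63.
- Kallus, N. (2023). Treatment effect risk: bounds and inference. *Management Science* 69.
- Karp, R. M. (1972). Reducibility among combinatorial problems. In *Complexity of Computer Computations*.
- Lee, D. S. (2009). Training, wages, and sample selection. *Rev. Econ. Stud.* 76.
- Levis, A. W. et al. (2023). Covariate-assisted bounds on causal effects with instrumental variables. arXiv:2301.12106.
- Luedtke, A. R. and van der Laan, M. J. (2016). Statistical inference for the mean outcome under a possibly non-unique optimal treatment strategy. *Ann. Statist.* 44.
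- Ma, T., Verchand, K. A., Gao, C. and Samworth, R. J. (2026). Adaptive confidence intervals with missing data. arXiv:2609.28336.
- Rockafellar, R. T. and Uryasev, S. (2000). Optimization of conditional value-at-risk. *J. Risk* 2.
- Rosenbaum, P. R. (1987). Sensitivity analysis for certain permutation inferences in matched observational studies. *Biometrika* 74.
- Rubinstein, M. et al. (2024). Bounding causal effects with an unknown mixture of informative and non-informative missingness. arXiv:2411.16902.
- Semenova, V. (2023). Debiased machine learning of aggregated intersection bounds and other causal parameters. arXiv:2303.00982.
- Shapiro, A. (1991). Asymptotic analysis of stochastic programs. *Ann. Oper. Res.* 30.
- van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

## Appendix A: Proof of Lemma 1

*Upper bound.* Condition on $X=x$. If $r_a>0$ and $c=F_a^{-1}(r_a)$, then
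$$E\{S(Z-c)\mid A=a\}\ge-E\{(c-Z)_+\mid A=a\}=r_a\{T_a(r_a)-c\}.\tag{8}$$
Hence $E(Z\mid A=a,S=1)\ge T_a(r_a)$. By (1), whenever $r_{1-a}>0$,
$$E(Z^a\mid A=1-a,S=1)\ge T_a(r_a).$$
This is trivially true when $r_a=0$ as well. Also by (1), $E(Z^a\mid A=1-a,S=0)\ge(1-\delta)\zeta_a$. Therefore
$$E(Z^a\mid X=x)\ge\pi_a\zeta_a+\pi_{1-a}\{r_{1-a}T_a(r_a)+(1-r_{1-a})(1-\delta)\zeta_a\}.$$
Summing over $a$ and averaging over $X$ gives $\psi\le\psi^*+EG$.

*Attainment.* Draw $(X,A)$ from its observed law. Independently of it and of each other, draw $V,V'\sim\mathrm{Unif}(0,1)$ and $\xi\sim\mathrm{Bernoulli}(1-\delta)$. Set
$$Z^A=F_A^{-1}(V),\qquad S=\mathbf 1(V\le r_A),\qquad Z^{1-A}=\begin{cases}F_{1-A}^{-1}(r_{1-A}V'),&S=1,\\ \xi F_{1-A}^{-1}(V'),&S=0.\end{cases}$$
This reproduces $P$. Given $X$, $A$ and $S=1$, the variables $Z^0,Z^1$ are independent, and $Z^a$ has the law of $F_a^{-1}(r_aU)$ for a uniform $U$. Their joint law does not depend on $A$. So (1) holds, and the lower bound on $E(Z^a\mid X)$ is an equality.

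*Intermediate values.* Define a second law by drawing $S\sim\mathrm{Bernoulli}(r_A)$ and drawing each $Z^a\sim F_a$ independently of $(A,S)$ given $X$. It induces $P$, satisfies (1), and has $\psi=\psi^*$. The two laws give $(X,A,S)$ the same distribution. All their mixtures therefore satisfy (1), and these attain every intermediate value. ∎

## Appendix B: Proof of Theorem 1

We use the following case of Brown and Purves (1973, Corollary 1). Let a Borel subset of $\mathbb R^p\times[0,1]^2$ have nonempty compact $x$-sections. If a real Borel function on it is upper semicontinuous on each section, then a sectionwise maximizer can be chosen as a Borel function of $x$.

*Step 1: Regularity.* The function $T_a$ is jointly Borel, lies in $[0,\zeta_a]$, and is lower semicontinuous in its argument. Thus $G$ is Borel, upper semicontinuous in $r$, and takes values in $[0,1]$. The maximizers in (3) form nonempty compact sets, and $h_q$ is Borel. A second application of the selection theorem gives Borel maximizers $r_q^-$ and $r_q^+$ having the smallest and largest $M$. The same theorem shows that $\omega_q(u;\cdot)$ is Borel.

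*Step 2: Range of $q$.* We have $\zeta_a\le r_aT_a(r_a)+1-r_a$, so $\zeta_a-T_a(r_a)\le1-r_a$. From (2),
$$G(r)\le\sum_a(1-r_a)\le M(r)/t,\qquad G(r)-G(0,0)\le(1-\delta)\{1-M(r)\}.\tag{9}$$
Consequently $(1,1)$ is a maximizer for $q\ge1/t$, and $(0,0)$ is one for $q\le\delta-1$. On these half-lines, $q\epsilon+H(q)$ has slopes $\epsilon\ge0$ and $\epsilon-1\le0$, respectively. The minimum in (3) is thus a minimum over $\mathbb R$. Fix a minimizer $q$.

*Step 3: First-order condition.* Take $q_k\downarrow q$ and maximizers $r^k$ at $q_k$. Then
$$-M(r_q^-)\le\frac{h_{q_k}-h_q}{q_k-q}\le-M(r^k).$$
By upper semicontinuity of $G$ and continuity of $h_q$ in $q$, every limit point of $r^k$ is a maximizer at $q$. Hence the right derivative of $h_q$ is $-M(r_q^-)$. Likewise, the left derivative is $-M(r_q^+)$. Dominated convergence and optimality of $q$ give
$$E\,M(r_q^-)\le\epsilon\le E\,M(r_q^+).$$

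*Step 4: Meeting the constraint.* Let $\iota:\mathbb R^p\to[0,1]$ be a Borel injection, and let $f=M(r_q^+)-M(r_q^-)\ge0$. Choose $c$ so that
$$E[f\mathbf 1\{\iota(X)<c\}]\le\epsilon-E\,M(r_q^-)\le E[f\mathbf 1\{\iota(X)\le c\}].$$
For a suitable $\beta\in[0,1]$, the weight $w=\mathbf 1(\iota<c)+\beta\mathbf 1(\iota=c)$ makes $r=wr_q^++(1-w)r_q^-$ satisfy $E\,M(r)=\epsilon$, because $M$ is affine. Furthermore,
$$h_q+qM(r)=wG(r_q^+)+(1-w)G(r_q^-).$$
The right side equals $G(r)$ except at no more than one $x$, where it exceeds $G(r)$ by at most $1$. Taking expectations gives $\psi^*+E\,G(r)\ge\bar\psi_u(\epsilon)-p_{\max}$.

Conversely, every feasible $r$ satisfies $G(r)\le h_q+qM(r)$, so $\psi^*+E\,G(r)\le\bar\psi_u(\epsilon)$. This proves both inequalities, and attainment when $p_{\max}=0$.

*Step 5: Attainment in general.* Decompose the law of $X$ into an atomless part $P_c$ of mass $p_c$ and atoms $x_j$ of mass $p_j$. By the atomless case, for $y\in[0,p_c]$ the maximum of $\int G\,dP_c$ subject to $\int M\,dP_c=y$ is attained and equals
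$$\Gamma(y)=\inf_q\Big\{qy+\int h_q\,dP_c\Big\}.$$
This function is upper semicontinuous. It remains to maximize $\Gamma(y)+\sum_jp_jG(r^j;x_j)$ subject to $y+\sum_jp_jM(r^j;x_j)=\epsilon$. Both series converge uniformly. The objective is therefore upper semicontinuous on a nonempty closed subset of the compact space $[0,p_c]\times\prod_j[0,1]^2$, and its maximum is attained.

Lemma 1, applied to $Y$ and to $1-Y$, now shows that the identified set is exactly $[\psi_l,\psi_u]$. ∎

## Appendix C: Proofs of the Corollaries and Propositions

**Corollary 1.** Consider the intervals between consecutive corner coordinates. On the first, $T_a$ is constant apart from a possible downward jump at $0$. On each of the others, $T_a(u)=z-\beta/u$ for constants $z$ and $\beta\ge0$. So $T_a$ is concave on each interval, and $G-qM$ is convex in each coordinate separately on each cell of the grid. Write $r=\sum_kw_kr^k$ using the bilinear interpolation weights of the corners of its cell. Then
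$$(G-qM)(r)\le\sum_kw_k(G-qM)(r^k),\tag{10}$$
which proves the first claim.

When $\delta=1$,
$$G(r)=g-\sum_a\pi_{1-a}r_{1-a}T_a(r_a).\tag{11}$$
For binary $Y$, the corners have $r_a\in\{0,1-\zeta_a,1\}$. The corner $(1,1)$ gives $0$, and the corner with $r_a=1-\zeta_a$, $r_{1-a}=1$ gives $u_a$. The other six have $G=g$, and the smallest $M$ among them is $\min(\pi_0,\pi_1,\pi_0\zeta_0+\pi_1\zeta_1)$. ∎

**Proposition 1.** Here $\psi^*=0$. The function $G-\frac32M$ vanishes at the corners $(1,1)$, $(1,\frac12)$ and $(\frac12,1)$, and is negative at the other six. By (10), it is nonpositive, and it can vanish only on the segments joining $(1,1)$ to the other two zeros. It is strictly convex along these segments, since $T_a(u)=1-1/(2u)$ on $[\frac12,1]$. Its only zeros are therefore those three corners, where $M\in\{0,\frac14\}$.

By (4), $\psi_u(1/8)\le3/16$, with equality exactly when some set of covariate values has probability $\frac12$. Take the probabilities proportional to a given list of positive integers. Equality then holds exactly when the list splits into two parts with equal sums. This is the NP-complete problem Partition (Karp, 1972). ∎

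**Corollary 2.** The case $\psi^*=0$ is trivial, so by symmetry let $\psi^*<0$. The lower bound follows from $G\le M/t$ in (9).

BK's upper bound is $\psi^*+\max E(wg)$, over functions $0\le w(X)\le1$ with $Ew=\epsilon$. Set $r_a=0$ in the smaller arm and $r_{1-a}=1$. This gives $G=g$ and $M\le\frac12$, so for $q\ge0$,
$$h_q\ge(g-q/2)_+\ge w(g-q/2).$$
Thus $q\epsilon/2+H(q)\ge\psi^*+E(wg)$ for all $q\geq 0$, and Theorem 1 gives $\epsilon_0\le\epsilon_0^X/2$. If $\pi_a=t=\frac12$ and $Y=1-A$, then $|\psi^*|=\epsilon_0^X=1$, so both inequalities are equalities.

For binary $Y$, let $a$ be the smaller arm at $x$, and take $r_a=1-\zeta_a$, $r_{1-a}=1$. Then $M=\pi_a\zeta_a$ and $G=\zeta_a(\pi_{1-a}+\pi_a\zeta_{1-a})$. It follows that
$$G\ge M,\qquad G\ge\zeta_0\zeta_1\ge\zeta_0+\zeta_1-1.$$
Hence the constant $w=|\psi^*|/EG$ is at most $1$, and $h_q\ge w(G-qM)$. By Theorem 1, $\psi_u(wEM)\ge\psi^*+wEG=0$. Therefore $\epsilon_0\le wEM\le|\psi^*|$.

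Finally, BK's $XA$-mixture bound adds to $\psi^*$ the integral of $\zeta_{1-A}\le1$ over a mass $\epsilon$. So $\epsilon_0^{XA}\ge|\psi^*|$. ∎

**Proposition 2.** The first inequality implies $\omega_q(u;x)\le u/c+\mathbf 1\{\gamma_q(x)\le u\}$. Since $\omega_q\le1$, Assumption 3 follows.

For finite $\mathcal Y$, let $r^\circ$ be the best corner. By (10),
$$R_q(r)\ge\gamma_q\sum_{k:\,r^k\ne r^\circ}w_k\ge\gamma_q\|r-r^\circ\|_x .$$
If $\gamma_q>0$, this forces $r_q=r^\circ$ and proves the claim. If $\gamma_q=0$, there is nothing to prove.

For binary $Y$, the three corners omitted from (5) fall below $v$ by at least $\underline q\min_a\pi_a(1-\zeta_a)$, which is bounded away from zero. Also $u_0+u_1=v+\zeta_0\zeta_1>v$, so $0$ and $v$ cannot be the two best values. For small $u$, the event $\gamma_q\le u$ thus requires one of the following differences to be at most $u$ in absolute value. Here $a,b\in\{0,1\}$ and $\pi_0+\pi_1=1$.

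| Difference | Affine in | Slope |
|---|---|---|
| $u_a$ | $\pi_a$ | $-\zeta_a(1+q-\zeta_{1-a})$ |
| $u_1-u_0$ | $\pi_1$ | $-\sum_a\zeta_a(1+q-\zeta_{1-a})$ |
| $v_a$ | $\zeta_0$ | $\pi_1$ |
| $v_1-v_0$ | $\pi_1$ | $-2q$ |
| $v_a-v$ | $\zeta_0$ | $q\pi_0$ |
| $v_b-u_a$ | $\zeta_{1-a}$ | $\pi_a(1-\zeta_a)$ |
| $v-u_a$ | $\zeta_a$ | $-\pi_a\zeta_{1-a}$ |

Every slope is bounded away from zero, uniformly over $q\in\mathcal Q$. By Fubini's theorem and the bounded density, each event has probability $O(u)$. ∎

## Appendix D: Technical Proofs

### D.1 Three Lemmas at a Fixed Covariate Value

Let $\eta$ be a law of $(A,Z)$, and write $\eta f=\int f\,d\eta$. A *rule* is a measurable function $s(a,z)\in[0,1]$, representing $P(S=1\mid A=a,Z=z)$. Let $m_a$ be the mass of arm $a$ under the measure $\sigma=s\,d\eta$. Let $\theta_a$ be the mean of $z$ on that arm under $\sigma$, with $\theta_a=0$ if $m_a=0$. Define
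$$L_q(s,\eta)=q(m_0+m_1)-m_0\theta_1-m_1\theta_0 .$$
On an arm with $m_a>0$, put
$$\rho_a=m_{1-a}/m_a,\qquad W=\theta_{1-a}+\rho_a(z-\theta_a),\qquad D=s(q-W).$$
On an arm with $m_a=0$, put $W=\infty$ and $D=0$. Direct integration gives $\eta D=L_q(s,\eta)$.

A *threshold rule* equals $1$ below a cutoff and $0$ above it in each arm, with any value at the cutoff. For each $r$ there is a threshold rule $s_r$ with $m_a=\pi_ar_a$, and it has $\theta_a=T_a(r_a)$. Any two threshold rules are pointwise ordered within an arm. Together with (11), this gives
$$\eta|s_r-s_{r'}|=\|r-r'\|_x,\qquad G(r)-qM(r)=g-q+L_q(s_r,\eta).\tag{12}$$
By (8), $s_r$ minimizes both $\theta_a$ among rules with the same masses. So $s_{r_q}$ maximizes $L_q(\cdot,\eta)$ over all rules. In this subsection, constants in $\lesssim$ and $O(\cdot)$ depend only on $\bar q$.

**Lemma 2.** *Let $q\ge0$ and let $s$ maximize $L_q(\cdot,\eta)$. On each arm with $m_a>0$, $\sigma$-almost everywhere,*
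$$\rho_a\theta_a\le q,\qquad\rho_az\le2q,\qquad|W|\le q .$$
*Moreover, $D=(q-W)_+\in[0,2q]$ holds $\eta$-almost everywhere.*

*Proof.* Setting $s=0$ on arm $a$ gives the value $qm_{1-a}$. Optimality therefore implies $m_{1-a}\theta_a\le qm_a$. This is the first claim, and it gives $W\ge-q$.

For bounded $f$ supported on arm $a$, the derivative of $L_q(s+\tau f,\eta)$ at $\tau=0$ is $\eta\{f(q-W)\}$. The directions $f=-s\mathbf 1(W>q)$ and $f=(1-s)\mathbf 1(W<q)$ are feasible, so both derivatives are nonpositive. Hence, almost everywhere, $W\le q$ where $s>0$ and $W\ge q$ where $s<1$.

The first of these facts gives $\rho_az\le q+\rho_a\theta_a\le2q$. Together they give the formula for $D$. ∎

In particular, (6) reads $\varphi_q=1-Z-q+D$. Since $\psi^*+Eg=1-EZ$, (12) gives $E\varphi_q=H(q)$.

Now let $\eta'$ be another law with $\Delta=\|\log(d\eta'/d\eta)\|_\infty\le1$, the two laws being mutually absolutely continuous. Then $|d\eta'/d\eta-1|\le2\Delta$. Primed quantities are computed from $(q',s',\eta')$.

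**Lemma 3.** *Let $q,q'\in[0,\bar q]$. If $s$ maximizes $L_q(\cdot,\eta)$ and $s'$ maximizes $L_{q'}(\cdot,\eta')$, then*
$$\eta|D-D'|\lesssim\eta|s-s'|+\Delta+|q-q'| .$$

*Proof.* Let $\|\cdot\|$ denote the total variation norm, and put $e=\|\sigma-\sigma'\|\le\eta|s-s'|+2\Delta$. We first show that
$$m_{1-a}(\theta_a-\theta_a')\le2\bar qe.\tag{13}$$
We may assume $\theta_a>\theta_a'$, so that $m_a>0$. Let $c$ be the essential supremum of $z$ under $\sigma$ on arm $a$. Then $|z\wedge c-\theta_a'|\le c$. Integrating over that arm,
$$m_a(\theta_a-\theta_a')=\int(z\wedge c-\theta_a')\,d\sigma\le\int(z\wedge c-\theta_a')\,d\sigma'+ce\le ce .$$
Multiplying by $\rho_a$ and using $\rho_ac\le2\bar q$ proves (13). The same inequality holds with primed and unprimed quantities exchanged.

Next consider an arm with $m_a,m_a'>0$. We bound the integral of $|W-W'|$ over this arm under $\sigma\wedge\sigma'$. By symmetry, assume $\theta_a\ge\theta_a'$. We have
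$$
\begin{aligned}
W-W'&=(\theta_{1-a}-\theta'_{1-a})-\rho_a(\theta_a-\theta_a')+(\rho_a-\rho_a')(z-\theta_a'),\\
m_a(\rho_a-\rho_a')&=(m_{1-a}-m'_{1-a})-\rho_a'(m_a-m_a').
\end{aligned}
$$
The arm has mass at most $\min(m_a,m_a')$ under $\sigma\wedge\sigma'$. By (13), each of the first two terms of $W-W'$ contributes at most $2\bar qe$. By Lemma 2, $\rho_a'|z-\theta_a'|\le2\bar q$ almost everywhere under this measure. The second identity then shows that the third term contributes at most $(1+2\bar q)e$.

Thus $\int|W-W'|\,d(\sigma\wedge\sigma')\lesssim e$. Using Lemma 2 on the parts of $\sigma$ and $\sigma'$ that are not shared,
$$\|D\,d\eta-D'\,d\eta'\|\le2\bar qe+|q-q'|+\int|W-W'|\,d(\sigma\wedge\sigma').$$
Finally, $\|D'\,d\eta'-D'\,d\eta\|\le4\bar q\Delta$. The triangle inequality completes the proof. ∎

**Lemma 4.** *Let $\eta=\eta_x$. Let $D_q$ be computed from $(s_{r_q},\eta)$, and $D_q'$ from $\eta'$ and any threshold rule maximizing $L_q(\cdot,\eta')$. There is a constant $C$, depending only on $\bar q$, such that for $q,q'\in[0,\bar q]$,*
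$$
\begin{aligned}
\eta|D_q'-D_q|&\lesssim\Delta+\omega_q(C\Delta;x),\\
|\eta(D_q'-D_q)|&\lesssim\Delta\{\Delta+\omega_q(C\Delta;x)\},\\
\eta|D_{q'}-D_q|&\lesssim|q-q'|+\omega_q(|q-q'|;x).
\end{aligned}
$$

*Proof.* For any rule $s$, compute $D$ from $(s,\eta)$ and $\tilde m_a,\tilde\theta_a$ from $(s,\eta')$. Expanding gives
$$\eta'D-L_q(s,\eta')=\sum_{a:\,m_a>0}\Big(\tilde m_{1-a}-m_{1-a}\frac{\tilde m_a}{m_a}\Big)(\tilde\theta_a-\theta_a)=O(\Delta^2).\tag{14}$$
The order follows from $\tilde m_a=m_a\{1+O(\Delta)\}$ and
$$\tilde m_a|\tilde\theta_a-\theta_a|=\Big|\int_{\text{arm }a}(z-\theta_a)s\,d(\eta'-\eta)\Big|\le2\Delta m_a .$$
No lower bound on $m_a$ is needed. Equation (14) also holds with $\eta$ and $\eta'$ exchanged.

Let $s$ and $s'$ be the two optimal rules. Put $d_s=\eta|s-s'|$ and $R=L_q(s,\eta)-L_q(s',\eta)\ge0$. By (14) and optimality of $s'$,
$$R=\eta(D_q-D_q')+O(\Delta^2),\qquad\eta'(D_q-D_q')\le O(\Delta^2).$$
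Subtracting and applying Lemma 3,
$$R\le(\eta-\eta')(D_q-D_q')+O(\Delta^2)\lesssim\Delta(d_s+\Delta).$$
So either $d_s\le\Delta$ or $R\le C\Delta d_s$. The rule $s'$ is also a threshold rule under $\eta$, say with fractions $r'$. By (12), $R=R_q(r';x)$ and $d_s=\|r'-r_q\|_x$. In either case, therefore, $d_s\le\Delta+\omega_q(C\Delta;x)$. Lemma 3 now gives the first claim, and the bound on $R$ gives the second.

For the third claim, let $s'=s_{r_{q'}}$ and $\eta'=\eta$. Optimality at $q'$ gives $R\le(q-q')\eta(s-s')\le|q-q'|d_s$. Hence $d_s\le\omega_q(|q-q'|;x)$, and Lemma 3 applies. ∎

### D.2 Proof of Theorem 2

Let $\mathbb P_n$ be the empirical measure and $\mathbb G_n=\sqrt n(\mathbb P_n-P)$. For $N$ functions bounded by $b$ with second moments at most $s^2$, Lemma 19.33 of van der Vaart (1998) states that
$$E\max_f|\mathbb G_nf|\lesssim s\sqrt{\log(1+N)}+b\log(1+N)/\sqrt n.\tag{15}$$

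*Step 1: Nuisance estimation.* Since $\alpha\le1$, Condition 2 implies $\Delta_n=o_P(n^{-1/4})$. Fix a fold, condition on its training data, and write $\hat\varphi_q=\varphi_q(\cdot;\hat\eta_{-k})$. We may work on the event that this fold's nuisance error is at most $1$. All scores are then uniformly bounded, by Lemma 2. Lemma 4 and Assumption 3 give, uniformly over $q,q'\in\mathcal Q$,
$$|P(\hat\varphi_q-\varphi_q)|\lesssim\Delta_n^{1+\alpha},\qquad P(\hat\varphi_q-\varphi_q)^2\lesssim\Delta_n^\alpha,\qquad P(\varphi_q-\varphi_{q'})^2\lesssim|q-q'|^\alpha.\tag{16}$$
Apply (15) on each fold to the $O(n)$ grid points. This gives
$$\max_{q\in\mathcal Q_n\cap\mathcal Q}\sqrt n|\hat H(q)-\mathbb P_n\varphi_q|=O_P\Big(\sqrt n\Delta_n^{1+\alpha}+\sqrt{\Delta_n^\alpha\log n}+\frac{\log n}{\sqrt n}\Big)=o_P(1).$$
On all of $[0,\bar q]$, Lemma 4 with $\omega_q\le1$ bounds the bias by $O(\Delta_n)$. Hence (15) also gives $\max_{\mathcal Q_n}|\hat H-H|=o_P(1)$.

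*Step 2: The process in $q$.* Let $[q]_j$ be $q$ rounded up to a multiple of $\bar q2^{-j}$. Rounding maps $\mathcal Q$ into itself. There are at most $2^j+1$ distinct pairs $([q]_j,[q]_{j-1})$. Telescoping and using (15)–(16), for $j_0\le J$,
$$E\sup_{q\in\mathcal Q}\big|\mathbb G_n(\varphi_{[q]_J}-\varphi_{[q]_{j_0}})\big|\lesssim\sum_{j>j_0}\sqrt j\,2^{-j\alpha/2}+\frac{J^2}{\sqrt n}.$$
The oscillation of $q\mapsto\mathbb G_n\varphi_{[q]_J}$ over the finitely many level sets of $[\cdot]_{j_0}$ is therefore asymptotically small when $j_0$ is large. Its finite-dimensional distributions converge, by (16) and the central limit theorem.

These two properties imply weak convergence in $\ell^\infty(\mathcal Q)$ to a tight Gaussian process $\mathbb G$, whose paths are continuous for its standard deviation semimetric (van der Vaart, 1998, Theorem 18.14 and Lemma 18.15). Its covariance is $\operatorname{cov}(\varphi_q,\varphi_{q'})$, so by (16) its paths are continuous in $q$.

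Set $\tilde H(q)=\hat H([q]_J)$. Since $H$ is 1-Lipschitz,
$$\sqrt n(\tilde H-H)=\mathbb G_n\varphi_{[\cdot]_J}+o_P(1)\rightsquigarrow\mathbb G\quad\text{in }\ell^\infty(\mathcal Q).\tag{17}$$

*Step 3: Minimization.* We use a uniform version of the argument in Shapiro (1991). Define $\Phi(f)(\epsilon)=\inf_{q\in\mathcal Q}\{q\epsilon+f(q)\}$. By Condition 1 and compactness, $q\epsilon+H(q)-\bar\psi_u(\epsilon)$ is bounded away from zero for $q\in[0,\underline q]$ and $\epsilon\in\mathcal E$. Thus $\Phi(H)=\bar\psi_u$ on $\mathcal E$. By Step 1, with probability tending to one, $\sup_{\mathcal E}|\hat\psi_u-\Phi(\tilde H)|\le\bar q/n$.

Let $\mathbb D_0$ consist of the continuous functions on $\mathcal Q$ that are constant on the set of minimizers for each $\epsilon\in\mathcal E$. For $f\in\mathbb D_0$ and $\tau>0$, let $q'$ attain $\Phi(H+\tau f)(\epsilon)$. Then
$$f(q')\le\frac{\Phi(H+\tau f)(\epsilon)-\Phi(H)(\epsilon)}{\tau}\le f(q_\epsilon).$$
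Along any sequences $\tau_k\downarrow0$ and $\epsilon_k\to\epsilon$, all limit points of $q'_k$ and $q_{\epsilon_k}$ are minimizers for $\epsilon$. The difference between the two outer terms therefore tends to zero, uniformly over $\mathcal E$. Since $\Phi$ is 1-Lipschitz, it is Hadamard differentiable at $H$ tangentially to $\mathbb D_0$. Its derivative maps $f$ to $\epsilon\mapsto f(q_\epsilon)$.

To verify that $\mathbb G\in\mathbb D_0$, only $\epsilon=0$ needs attention. Its minimizers satisfy $Eh_q=0$, so $(1,1)$ is almost surely a maximizer in (3). Letting $u\downarrow0$ in Assumption 3 shows that this maximizer is almost surely unique. By Lemma 2, $\varphi_q=1-Z-W$ with $W$ computed at $r=(1,1)$, which does not depend on $q$. Hence $\mathbb G$ is constant on this set.

The functional delta method (van der Vaart, 1998, Theorem 20.8), applied to (17), gives the weak limit. The derivative is continuous and linear on all of $\ell^\infty(\mathcal Q)$, so it also gives $\sqrt n(\hat\psi_u-\bar\psi_u)(\epsilon)=\mathbb G_n\varphi_{[q_\epsilon]_J}+o_P(1)$. By (16), the rounding can be dropped.

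*Step 4: Efficiency.* Let $dP_\tau=(1+\tau b)\,dP$, with $b$ bounded and $Pb=0$. For small $\tau$, positivity holds with constant $1/\bar q$, and the conditional laws satisfy $\Delta=O(|\tau|)$. Let $\varphi_q^\tau$ be the score under $P_\tau$. Lemma 4 gives, uniformly on $\mathcal Q$,
$$H_\tau(q)=P\varphi_q^\tau+\tau P(b\varphi_q^\tau)=H(q)+\tau P(b\varphi_q)+O(|\tau|^{1+\alpha}).$$
It also gives $H_\tau-H=O(|\tau|)$ on $[0,\bar q]$, so the minimization may again be restricted to $\mathcal Q$. The function $q\mapsto P(b\varphi_q)$ belongs to $\mathbb D_0$. By Step 3, the pathwise derivative of $\bar\psi_u(\epsilon)$ is $P(b\varphi_{q_\epsilon})$. Such $b$ are dense among mean-zero functions in $L_2(P)$, so $\varphi_{q_\epsilon}-H(q_\epsilon)$ is the efficient influence function.

*Step 5: Variance.* Apply (15) to the squared scores and use (16). The sample variance of the estimated scores then converges to $\operatorname{var}(\varphi_q)$, uniformly over $\mathcal Q_n\cap\mathcal Q$. This limit belongs to $\mathbb D_0$. If $\epsilon_n\to\epsilon\in\mathcal E$ in probability, uniform consistency of $\hat H$ implies that $\hat q_{\epsilon_n}$ approaches the set of minimizers for $\epsilon$. Therefore $\hat\sigma^2(\epsilon_n)\to\sigma^2(\epsilon)$ in probability. ∎

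### D.3 Proof of Theorem 3

By Theorem 1, $\psi_u=\bar\psi_u$, and by continuity $\psi_u(\epsilon_0)=0$. From (3),
$$q_\epsilon(\epsilon-\epsilon_0)\le\psi_u(\epsilon)-\psi_u(\epsilon_0)\le q_{\epsilon_0}(\epsilon-\epsilon_0).$$
Uniqueness of the minimizer gives $q_\epsilon\to q_{\epsilon_0}$ as $\epsilon\to\epsilon_0$. Thus $\psi_u'(\epsilon_0)=q_{\epsilon_0}>0$.

The function $\hat\psi_u$ is continuous, nondecreasing, and consistent near $\epsilon_0$. Hence $\hat\epsilon_0\to\epsilon_0$ in probability, and $\hat\psi_u(\hat\epsilon_0)=0$ with probability tending to one. The limit process $\epsilon\mapsto\mathbb G(q_\epsilon)$ is continuous at $\epsilon_0$, so
$$0=\sqrt n(\hat\psi_u-\psi_u)(\epsilon_0)+\{q_{\epsilon_0}+o_P(1)\}\sqrt n(\hat\epsilon_0-\epsilon_0)+o_P(1).$$
Theorem 2 and Slutsky's lemma give the normal limit. Step 5 above, with $\epsilon_n=\hat\epsilon_0$, gives consistency of the variance estimator. ∎
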